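\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\Id{\mathbf{I}_d}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\Noise{\boldsymbol{\eta}}
\def\blambda{\boldsymbol{\lambda}}
\def\stheta{\theta^\star}
\def\htheta{\hat\theta}
\def\hSigma{\hat\Sigma_n}
\def\ExcessRisk{{\rm ExcessRisk}}
\def\eps{\varepsilon}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\title{How Much Can One More Step of Self-Distillation Gain?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Repeated self-distillation retrains a model several times on a mixture of the labels and its own predictions. For linear regression in dimension $d$, Pareek, Du and Oh showed that $d$ steps can have an excess risk smaller than that of one step by a factor of about $d/517$. How much can be gained after $k$ steps, and how many further steps does it take? We show that, under their assumptions, the largest possible gain is exactly $d-k+1$, and that one further step comes arbitrarily close to it. In particular, two steps can beat one step by a factor of $(1-\eps)d$. Over all problem instances, with a separate positive ridge penalty at each step, the largest gain is exactly $\min\{d,d-k+2\}$. With penalties of either sign it drops to $d/(k+1)$, up to an additive $1$. A separation of $(1-\eps)(d-k)$ persists under Gaussian random design, against every data-dependent tuning of the first $k$ steps with positive penalties.
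\end{abstract}

\section{Introduction}

In knowledge distillation \cite{hinton}, a student model is fitted to the labels $y$ and to the predictions $\hat y_T$ of a teacher, using the per-sample loss
\begin{equation}\label{eq-loss}
\xi\cdot\ell\bigl(\hat y_T,y_S(\theta)\bigr)+(1-\xi)\cdot\ell\bigl(y,y_S(\theta)\bigr)\;.
\end{equation}
Here $y_S(\theta)$ is the student's prediction and $\xi$ is the imitation parameter. In \emph{self-distillation} (SD) the two models share both architecture and training set. The student often generalizes better even so, and using it as the next teacher can help again \cite{furlanello}.

Pareek, Du and Oh \cite{pdo} quantified this effect for fixed design linear regression. They found instances with a design of rank $r$ on which $r$-step SD has excess risk at most $\gamma^2/n$, while every $1$-step SD estimator has excess risk at least $(0.99/2^9)\,r\gamma^2/n$. Here $\gamma^2$ is the noise variance and $n$ is the sample size. This compares the two ends of the process. It leaves open whether a large gain needs many steps, and whether late steps can still matter. We therefore ask: \emph{after $k$ optimally tuned steps, how much is left to gain, and how much of it can the next step deliver?}

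{\bf Contributions.}
\begin{itemize}
\item For every $1\le k<r$, we give instances on which $(k+1)$-step SD beats $k$-step SD by a factor of $(1-\eps)(r-k+1)$ (Theorem~\ref{thm-main}). For $k=1$ this improves the main theorem of \cite{pdo} from $r$ steps to $2$, and from the constant $0.99/2^9$ to $1-\eps$. More generally, every strictly decreasing integer sequence from $r$ to $1$ is approximately the risk curve of some instance (Theorem~\ref{thm-curve}).
\item We prove matching upper bounds. Under the assumptions of \cite{pdo}, no number of further steps gains more than $r-k+1$ (Theorem~\ref{thm-aligned}). Over all instances, the largest gain is $\min\{r,r-k+2\}$ when each step has its own positive penalty. For a shared penalty we determine it exactly for $k=1$, and within an additive $2$ otherwise (Theorem~\ref{thm-all}).
\item We show that positivity of the penalties is necessary for this behavior. With penalties of either sign, the largest gain is within $1$ of $r/(k+1)$ on every design with distinct singular values (Theorem~\ref{thm-signed}).
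\item We extend the separation to Gaussian random design with polynomially many samples. There the lower bound holds even if the hyperparameters are chosen with knowledge of the labels and of the true parameter (Theorem~\ref{thm-random}).
\end{itemize}

\section{Related Work}

{\bf Theory of self-distillation in regression.}
Mobahi et al.\ \cite{mobahi} analyzed repeated SD with $\xi=1$ as a form of regularization, and Borup and Andersen \cite{borup} studied the effect of retaining the labels. Das and Sanghavi \cite{das} gave a condition under which one step strictly improves on tuned ridge regression. Our starting point is \cite{pdo}, from which we take the model, Assumption~\ref{as-aligned} and the oracle risk in Eq.~\eqref{eq-oracle}. Dang, Patil and Rinaldo \cite{dang} proved that one step improves on ridge at every nonstationary penalty. They also derived random design asymptotics and a tuning method, and showed that a recursive multi-round scheme has monotone risk.

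The closest later work is by Lecoiu, Mukherjee and Sur \cite{lms}. They allow a different, possibly negative, penalty at each step and represent the estimator by a rational spectral filter. In the proportional limit with an $s$-spiked covariance, they prove that $s$ steps are optimal among spectral shrinkage estimators and that fewer steps are strictly suboptimal. For general covariances they prove convergence to the optimum as the number of steps grows. We study the largest \emph{ratio} between the risks at two depths, in finite samples. To our knowledge, no separation of order $r$ between steps $k$ and $k+1$ was known for any $k\ge1$.

{\bf Polynomial methods.}
Our general upper bound uses the classical fact that a function orthogonal to all low-degree polynomials changes sign often \cite{karlin}. Theorem~\ref{thm-curve} is similar in spirit to the theorem of Greenbaum, Pt\'ak and Strako\v{s} \cite{gps} that GMRES can follow any nonincreasing convergence curve, although the constructions are different.

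\section{Problem formulation and background on self-distillation}

\subsection{Linear regression}

\begin{assumption}\label{as-lr}
The design $\X\in\R^{d\times n}$ is fixed and $\Y=\X^\top\stheta+\Noise$, where $\E[\Noise]=0$ and $\E[\Noise\Noise^\top]=\gamma^2\mathbf I_n$ with $\gamma>0$.
\end{assumption}

An instance is a triple $(\X,\stheta,\gamma^2)$. With $\hSigma:=\X\X^\top/n$, estimators are compared by
\[
\ExcessRisk(\htheta):=\E_{\Noise}\bigl[\|\htheta-\stheta\|_{\hSigma}^2\bigr]\;.
\]
Let $\X=\sum_{j=1}^r s_j\bu_j\bv_j^\top$ be a singular value decomposition, with $s_1\ge\dots\ge s_r>0$. We call $r$ the rank of the instance. Define
\[
t_j:=s_j^2\;,\qquad b_j:=\frac{t_j\langle\stheta,\bu_j\rangle^2}{\gamma^2}\;,\qquad p_j:=\frac{b_j}{1+b_j}\;.
\]
Thus $b_j$ is the signal-to-noise ratio in direction $\bu_j$. If a singular value is repeated, we rotate its singular vectors so that the corresponding $b_j$ are equal.

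\subsection{Repeated self-distillation}

Start from the ridge estimator, and apply Eq.~\eqref{eq-loss} $k$ times with the squared loss and a ridge penalty. For penalties $\blambda=(\lambda_0,\dots,\lambda_k)$ and imitation parameters $\xi\in\R^k$, this gives
\begin{equation}\label{eq-sd}
\htheta_0=(\X\X^\top+\lambda_0\Id)^{-1}\X\Y\;,\qquad
\htheta_i=(\X\X^\top+\lambda_i\Id)^{-1}\X\bigl(\xi_i\X^\top\htheta_{i-1}+(1-\xi_i)\Y\bigr)\;.
\end{equation}
The \emph{$k$-step SD} estimator is $\htheta(\blambda,\xi):=\htheta_k$. We denote the infimum of $(n/\gamma^2)\ExcessRisk(\htheta(\blambda,\xi))$ over $\xi\in\R^k$ and $\blambda$ by
\begin{itemize}
\item $R_k$ for a \emph{shared} penalty $\blambda=\lambda\mathbf 1$ with $\lambda>0$, as in \cite{pdo};
\item $R_k^+$ for arbitrary \emph{positive} penalties;
\item $R_k^\pm$ for \emph{signed} penalties $\lambda_i\in\R\setminus\{0,-t_1,\dots,-t_r\}$, as in \cite{lms} apart from the excluded values.
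\end{itemize}
All three are nonincreasing in $k$, because $\xi_1=0$ discards a step. Taking $\xi=0$ gives ridge. They satisfy
\begin{equation}\label{eq-oracle}
R_k\;\ge\;R_k^+\;\ge\;R_k^\pm\;\ge\;R_\star:=\sum_{j=1}^r p_j\;,
\end{equation}
with equality throughout for $k\ge r$; see \cite[Theorem 4]{pdo} and Appendix~\ref{app-filters}. Whenever we take a ratio of risks, we exclude the trivial instances with $R_\star=0$.

\section{Main results for linear regression}

Section~\ref{sec-sep} gives the separation between consecutive steps, and Section~\ref{sec-opt} shows that it is optimal. Section~\ref{sec-signed} treats signed penalties, and Section~\ref{sec-random} treats random design.

\subsection{One more step can reduce the excess risk by a factor of $r-k+1$}\label{sec-sep}

We work under the same assumption as \cite[Theorem 1]{pdo}.

\begin{assumption}\label{as-aligned}
The singular values satisfy $s_1>\dots>s_r$, and $\stheta$ is a nonzero multiple of $\bu_1$.
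\end{assumption}

\begin{theorem}\label{thm-main}
Let $1\le k<r\le\min\{n,d\}$ and $\eps\in(0,1)$. Under Assumption~\ref{as-lr}, there is a family of rank-$r$ instances satisfying Assumption~\ref{as-aligned} on each of which
\begin{align}
\exists\lambda>0,\ \exists\xi\in\R^{k+1},\qquad&\ExcessRisk\bigl(\htheta(\lambda\mathbf1,\xi)\bigr)\le\frac{\gamma^2}{n}\;,\label{eq-main-up}\\
\forall\blambda\in(0,\infty)^{k+1},\ \forall\xi\in\R^{k},\qquad&\ExcessRisk\bigl(\htheta(\blambda,\xi)\bigr)\ge(1-\eps)\,\frac{(r-k+1)\gamma^2}{n}\;.\label{eq-main-low}
\end{align}
\end{theorem}

Appendix~\ref{app-main} specifies the family and proves the theorem. The family is contained in that of \cite{pdo}, and it has members whose relative spectral gaps are all inverse polynomial in $r/\eps$. The $(k+1)$-step estimator uses a single penalty, while its $k$-step competitor may use $k+1$ different ones. For $r=d$, the factor is $\Omega(d)$ at every $k\le d/2$, and the last step can still nearly halve the risk.

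{\bf Proof sketch}. SD multiplies the $j$-th least squares coordinate by $f(t_j)$, where $f$ is a rational function. On a narrow spectrum, $f$ behaves like a polynomial of degree $k-1$, uniformly in the positive penalties. We place $k-1$ eigenvalues at good interpolation nodes and the other $r-k$ in a cluster just below $t_1$. A small risk forces $f(t_1)\approx1$ and keeps $f$ bounded at the nodes. Then $f\approx1$ on the cluster as well, which costs variance $r-k+1$ in total. One more step supplies one more root, and we place it in the cluster.

By using clusters at several scales, we can prescribe the gains of all steps at once.

\begin{theorem}\label{thm-curve}
Let $r=N_1>N_2>\dots>N_m=1$ be integers and let $\eps\in(0,1)$. There is a rank-$r$ instance satisfying Assumption~\ref{as-aligned} such that
\[
(1-\eps)N_k\;\le\;R_k^+\;\le\;R_k\;<\;N_k\qquad\text{for all }k\in[m]\;.
\]
\end{theorem}

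The proof is in Appendix~\ref{app-curve}. Consider the sequence $r,r-1,\dots,r-k+1,1$ with $k\ll r$. Steps $2,\dots,k$ each remove about a $1/r$ fraction of the risk, and step $k+1$ removes almost all the rest. A run of small improvements therefore does not show that SD has converged.

\subsection{The separation is optimal}\label{sec-opt}

\begin{theorem}\label{thm-aligned}
Let $1\le k<r$ and $k'>k$. Over all rank-$r$ instances satisfying Assumption~\ref{as-aligned},
\[
\sup\frac{R_k}{R_{k'}}\;=\;\sup\frac{R_k^+}{R_{k'}^+}\;=\;r-k+1\;.
\]
\end{theorem}

The proof is in Appendix~\ref{app-aligned}. Assumption~\ref{as-aligned} is restrictive, and a signal spread over many directions might seem much harder to fit with $k$ steps. The next theorem shows that dropping the assumption changes the answer only by an additive constant.

\begin{theorem}\label{thm-all}
Let $1\le k<r$ and $k'>k$. Under Assumption~\ref{as-lr}, every rank-$r$ instance satisfies
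\begin{equation}\label{eq-instancewise}
R_k^+\le3R_\star+(r-k-1)\max_jp_j\qquad\text{and}\qquad R_k\le3R_\star+r-k\;.
\end{equation}
Moreover, over all rank-$r$ instances,
\begin{align}
\sup\,R_k^+/R_{k'}^+&=\min\{r,\;r-k+2\}\;,\label{eq-exact}\\
\sup\,R_k/R_{k'}&=\tfrac12\Bigl(r+1+\sqrt{(r+1)^2-4}\Bigr)&&\text{if }k=1\;,\label{eq-shared-one}\\
\sup\,R_k/R_{k'}&\in[\,r-k+2,\;r-k+4\,)&&\text{if }k\ge2\;.\label{eq-shared}
\end{align}
\end{theorem}

Appendix~\ref{app-all} contains the proof.

{\bf Proof sketch}. The best polynomial filter of degree $k-1$ solves a weighted least squares problem. Its residual is orthogonal to polynomials, so the partial sums of the residual change sign at least $k-1$ times. We use this sign pattern to enlarge each index $j$ to an interval, and we spread the ideal value $p_j$ over that interval. By convexity, the polynomial filter is at least as good as the resulting vector. Each interval consists of $j$, two endpoints, and part of one common set of at most $r-k-1$ indices. This gives the first bound in Eq.~\eqref{eq-instancewise}. The value $r-k+2$ is approached by placing the signal at the center of mass of a cluster of that many eigenvalues.

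\subsection{Necessity of positive penalties}\label{sec-signed}

A negative penalty can put a pole of $f$ next to an eigenvalue, and so adjust that one coordinate freely. This reduces the worst-case gain of later steps.

\begin{theorem}\label{thm-signed}
Let $1\le k<r$ and $k'>k$. For every $\gamma>0$ and every rank-$r$ design with $s_1>\dots>s_r$,
\[
\frac{r-k}{k+1}\;\le\;\sup_{\stheta}\frac{R_k^\pm}{R_{k'}^\pm}\;\le\;\frac{r}{k+1}+1\;.
\]
\end{theorem}

The proof is in Appendix~\ref{app-signed}. At $k=r/2$, signed penalties bring SD within a factor of $3$ of $R_\star$ on every such instance, whereas positive penalties can leave a factor of about $r/2$. This gives a worst-case reason for the negative penalties that appear in \cite{lms}.

\subsection{The separation persists under random design and data-dependent tuning}\label{sec-random}

So far, as in \cite{pdo}, the design is fixed and the hyperparameters do not depend on the labels. For Gaussian data both restrictions can be removed. Let the columns of $\X$ be independent $\mathcal N(0,\Sigma)$ vectors, and let $\Noise\sim\mathcal N(0,\gamma^2\mathbf I_n)$ be independent of $\X$. The excess error on a fresh sample is then $\|\htheta-\stheta\|_\Sigma^2$.

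\begin{theorem}\label{thm-random}
There is an absolute constant $C$ with the following property. Let $1\le k<d$, $\eps\in(0,1/2)$, $\gamma>0$ and $n\ge(d/\eps)^C$. Then there are $\Sigma$ with $\frac34\Id\preceq\Sigma\preceq\Id$ and $\stheta\in\R^d$ such that, with probability at least $1-\eps$ over $\X$,
\begin{align}
\exists\lambda>0,\ \exists\xi\in\R^{k+1},\qquad\E_{\Noise}\Bigl[\|\htheta(\lambda\mathbf1,\xi)-\stheta\|_\Sigma^2\Bigr]&\le(1+\eps)\frac{\gamma^2}{n}\;,\label{eq-rand-up}\\
\E_{\Noise}\Bigl[\,\inf_{\blambda\in(0,\infty)^{k+1},\,\xi\in\R^k}\|\htheta(\blambda,\xi)-\stheta\|_\Sigma^2\Bigr]&\ge(1-\eps)\frac{(d-k)\gamma^2}{n}\;.\label{eq-rand-low}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app-random}. The hyperparameters in Eq.~\eqref{eq-rand-up} depend on the data only through the singular values of $\X$. In Eq.~\eqref{eq-rand-low} the infimum is inside the expectation, so the bound covers validation, cross-validation and every other tuning rule.

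\section{Conclusion}

In the worst case, $k$ steps of SD with positive penalties leave a factor of about $r-k$ to be gained, and the very next step can gain it. With signed penalties the factor is about $r/(k+1)$. For a shared penalty, $k\ge2$ and unrestricted instances, we have not closed the additive gap in Eq.~\eqref{eq-shared}, and Theorem~\ref{thm-signed} leaves a similar gap. Our separating instances for positive penalties have clustered spectra, and we do not bound the size of the imitation parameters. We have also not optimized the exponent $C$ in Theorem~\ref{thm-random}.

\appendix

\section{Notation and the filter form of $k$-step SD}\label{app-filters}

By Eq.~\eqref{eq-sd}, $\htheta_i=\sum_jf^{(i)}(t_j)s_j^{-1}\langle\Y,\bv_j\rangle\bu_j$, where
\begin{equation}\label{eq-recursion}
f^{(0)}(t)=\frac{t}{t+\lambda_0}\;,\qquad f^{(i)}(t)=\frac{t}{t+\lambda_i}\bigl(1-\xi_i+\xi_if^{(i-1)}(t)\bigr)\;.
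\end{equation}
We call $f=f^{(k)}$ a \emph{$k$-step filter}, and we also write $f$ for the vector with entries $f_j:=f(t_j)$. Scaling all $t_j$ and $\lambda_i$ by the same positive number does not change this vector. We call $x_j:=1-t_j/t_1$ the \emph{offset} of $t_j$.

Put $\mu_j:=s_j\langle\stheta,\bu_j\rangle/\gamma$, $\zeta_j:=\langle\Noise,\bv_j\rangle/\gamma$ and $y_j:=\mu_j+\zeta_j$. Then $\mu_j^2=b_j$ and
\begin{equation}\label{eq-pathwise}
\frac n{\gamma^2}\|\htheta_k-\stheta\|_{\hSigma}^2=\sum_{j=1}^r(f_jy_j-\mu_j)^2\;.
\end{equation}
Its expectation is
\begin{equation}\label{eq-L}
L(f):=\sum_{j=1}^r\bigl(b_j(1-f_j)^2+f_j^2\bigr)=R_\star+\sum_{j=1}^r\frac{(f_j-p_j)^2}{1-p_j}\;.
\end{equation}
This proves Eq.~\eqref{eq-oracle}. It also shows that
\begin{equation}\label{eq-sum}
L(g)\le\sum_jg_j\qquad\text{whenever }p_j\le g_j\le1\text{ for all }j\;.
\end{equation}

The rational form in the next lemma appears, in other parametrizations, in \cite{pdo,lms}.

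\begin{lemma}\label{lem-form}
Fix nonzero penalties and let $D(t):=\prod_{i=0}^k(t+\lambda_i)$. Every $k$-step filter equals $t\,q(t)/D(t)$ with $q$ monic of degree $k$. As $\xi$ varies, $q$ ranges over a dense subset of the monic polynomials of degree $k$.
\end{lemma}

\begin{proof}
Let $D_i:=\prod_{l\le i}(t+\lambda_l)$. By Eq.~\eqref{eq-recursion}, $f^{(i)}=tq_i/D_i$, where $q_0=1$ and $q_i=(1-\xi_i)D_{i-1}+\xi_itq_{i-1}$. So $q_i$ is monic of degree $i$. Conversely, let $q$ be monic of degree $i$ with $q(0)\ne D_{i-1}(0)$. Set $\xi_i:=1-q(0)/D_{i-1}(0)\ne0$. Then $(q-(1-\xi_i)D_{i-1})/(\xi_it)$ is a monic polynomial of degree $i-1$. By induction it is a limit of attainable $q_{i-1}$, so $q$ is a limit of attainable $q_i$. Such $q$ are dense.
\end{proof}

Call $g\in\R^r$ \emph{reachable} with a class of penalties if it is a limit of $k$-step filter vectors from that class. Since $L$ is continuous, $L(g)$ is then an upper bound on the tuned risk of the class.

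\begin{lemma}\label{lem-reach}
The following vectors are reachable in $k\ge1$ steps.
\begin{enumerate}
\item[(a)] With a shared penalty: $(t_jP(t_j))_j$, for every polynomial $P$ of degree at most $k-1$.
\item[(b)] With a shared penalty: $(P(1/t_j))_j$, for every $P$ of degree at most $k$ with $P(0)=1$.
\item[(c)] With positive penalties: $(P(t_j))_j$, for every $P$ of degree at most $k-1$.
\item[(d)] With signed penalties, if the $t_j$ are distinct: every $g$ that equals a constant $\beta\in\{0,1\}$ outside a set $J$ of $k$ coordinates.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem-form} we may use any monic $q$ of degree $k$. For (a), take $q=t^k+\lambda^{k+1}P$ and let $\lambda\to\infty$. For (b), take $q=t^kP(1/t)$ and let $\lambda\to0$. For (c), take $\lambda_0=1/\lambda$, $\lambda_1=\dots=\lambda_k=\lambda$ and $q=t^k+\lambda^kP$, and let $\lambda\to\infty$.

For (d), note that $\sum_{i=0}^kc_it/(t+\lambda_i)$ has the form $tq/D$ with $q$ monic whenever $\sum_ic_i=1$. Assign to each $j\in J$ its own index $i\in[k]$, with $\lambda_i=\kappa-t_j$ and $c_i=\kappa(g_j-\beta)/t_j$. As $\kappa\downarrow0$, this term equals $g_j-\beta$ at $t_j$ and tends to $0$ at the other eigenvalues. Also $c_0\to1$. Take $\lambda_0=\kappa$ if $\beta=1$, and $\lambda_0=1/\kappa$ if $\beta=0$.
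\end{proof}

By (a) and interpolation, $R_k=R_\star$ whenever there are at most $k$ distinct $t_j$. We need one more consequence of (a). Suppose that $b_j=0$ for $j\ge2$, and let $g$ be as in (a) with $g_1=1$. Every multiple of $g$ is reachable, so
\begin{equation}\label{eq-shrink}
R_k\le\min_{c\in\R}\bigl(b_1(1-c)^2+c^2Q\bigr)=\frac{b_1Q}{b_1+Q}\;,\qquad Q:=\|g\|_2^2\;.
\end{equation}

\section{The family of instances and a proof of Theorem~\ref{thm-main}}\label{app-main}

We first show that a $k$-step filter that is bounded at $k$ suitable points is nearly constant close to the top one.

\begin{lemma}\label{lem-rigid}
Let $k\ge1$ and $\delta\in(0,1)$. Let $z_1,\dots,z_{k-1}\in(0,\frac1{4k}]$ be distinct and let $x\ge0$. Assume that
\begin{align}
\prod_{l\ne i}\frac{z_l}{|z_l-z_i|}&\le3\qquad\text{for all }i\in[k-1]\;,\label{eq-nodes}\\
x\Bigl(4k+\sum_i\frac1{z_i}\Bigr)&\le\delta\;.\label{eq-near}
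\end{align}
Then every $k$-step filter with positive penalties satisfies
\[
|f(1-x)-f(1)|\le6\delta F\;,\qquad F:=\max\bigl\{1,|f(1)|,|f(1-z_1)|,\dots,|f(1-z_{k-1})|\bigr\}\;.
\]
\end{lemma}

\begin{proof}
Write $f=hq$ with $h(t)=t/D(t)$. Interpolating the monic polynomial $q$ at the $k$ points $1,1-z_1,\dots,1-z_{k-1}$ gives
\[
f(1-x)=-h(1-x)\,x\prod_i(z_i-x)+\rho_0\ell_0f(1)+\sum_{i\ge1}\rho_i\ell_if(1-z_i)\;,
\]
where
\[
\rho_0=\frac{h(1-x)}{h(1)}\;,\quad\ell_0=\prod_i\Bigl(1-\frac x{z_i}\Bigr)\;,\qquad
\rho_i=\frac{h(1-x)}{h(1-z_i)}\;,\quad\ell_i=\frac x{z_i}\prod_{l\ne i}\frac{z_l-x}{z_l-z_i}\;.
\]
Eq.~\eqref{eq-near} implies $kx\le1/4$ and $x<z_i$ for all $i$. In particular $(1-x)^{-k}\le1+\frac43kx\le\frac43$. Since the penalties are positive,
\[
0<h(1-x)\le(1-x)^{-k}\;,\qquad1-x\le\rho_0\le(1-x)^{-k}\;,\qquad0<\rho_i\le\frac{1-x}{1-z_i}\le\frac43\;.
\]
Hence the first term has absolute value at most $4x/3\le\delta/3$. Next, $1-x\sum_i1/z_i\le\ell_0\le1$, so $|\rho_0\ell_0-1|\le\delta$. Finally, Eq.~\eqref{eq-nodes} gives $|\ell_i|\le3x/z_i$, so $\sum_{i\ge1}|\rho_i\ell_i|\le4\delta$. The total error is at most $(\frac13+1+4)\delta F$.
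\end{proof}

\begin{lemma}\label{lem-lower}
Let $\delta=\eps/(14\sqrt r)$ and $b_1\ge\delta^{-2}$. Suppose that $k-1$ of the offsets are distinct numbers $z_i\in(0,\frac1{4k}]$ satisfying Eq.~\eqref{eq-nodes}, and that $N$ of the offsets, counting $x_1=0$, satisfy Eq.~\eqref{eq-near}. Then $R_k^+\ge(1-\eps)N$.
\end{lemma}

\begin{proof}
Scale so that $t_1=1$. It suffices to consider filters with $L(f)\le r$. By Eq.~\eqref{eq-L}, these have $F\le\sqrt r$ and $|1-f_1|\le\delta\sqrt r$. By Lemma~\ref{lem-rigid}, $N$ of the entries $f_j$ are at least $1-7\delta\sqrt r=1-\eps/2$. Therefore $L(f)\ge\sum_jf_j^2\ge(1-\eps)N$.
\end{proof}

{\bf The family}. Let $\delta:=\eps/(14\sqrt r)$ and $\alpha:=\delta/(24k^3)$. The family consists of the instances that satisfy three conditions.
\begin{enumerate}
\item $\stheta$ is a multiple of $\bu_1$, and $\delta^{-2}\le b_1\le2\delta^{-2}$.
\item $\alpha\le x_2<\dots<x_{r-k+1}\le(1+\delta^2)\alpha$.
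\item $x_{r-k+1+i}=z_i:=i^2/(4k^3)$ for $i\in[k-1]$.
\end{enumerate}
Assumption~\ref{as-aligned} holds. So do the two remaining conditions of \cite[Appendix E]{pdo}, namely $t_1/t_r\le2$ and $b_1>99r(t_1/t_r)^2$, because $t_1/t_r\le4/3$ and $b_1\ge196r$.

\begin{proof}[Proof of Theorem~\ref{thm-main}]
{\bf $k$-step SD}: For $i\in[k-1]$,
\begin{equation}\label{eq-check1}
\prod_{l\ne i}\frac{z_l}{|z_l-z_i|}=\prod_{l\ne i}\frac{l^2}{|l-i|(l+i)}=\frac{2\,((k-1)!)^2}{(k-1-i)!\,(k-1+i)!}\le2\;.
\end{equation}
Since $\sum_ii^{-2}\le7/4$, for $j\le r-k+1$ we also have
\begin{equation}\label{eq-check2}
x_j\Bigl(4k+\sum_i\frac1{z_i}\Bigr)\le(1+\delta^2)\alpha\cdot11k^3\le\frac\delta2\;.
\end{equation}
Lemma~\ref{lem-lower} with $N=r-k+1$ proves Eq.~\eqref{eq-main-low}.

{\bf $(k+1)$-step SD}: Define
\begin{equation}\label{eq-g}
g_j:=(1-x_j)\Bigl(1-\frac{x_j}{x_2}\Bigr)\prod_{i=1}^{k-1}\Bigl(1-\frac{x_j}{z_i}\Bigr)\;.
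\end{equation}
This has the form $t_jP(t_j)$ with $\deg P=k$. It satisfies $g_1=1$, $|g_j|\le\delta^2$ for $2\le j\le r-k+1$, and $g_j=0$ for larger $j$. Thus $Q\le1+r\delta^4\le1+\delta^2/2\le1+1/b_1$. Eq.~\eqref{eq-shrink}, applied with $k+1$ steps, gives
\[
R_{k+1}\le\frac{b_1+1}{b_1+1+1/b_1}<1\;.
\]
The last inequality is strict, so some finite $\lambda$ and $\xi$ satisfy Eq.~\eqref{eq-main-up}.
\end{proof}

\section{Proof of Theorem~\ref{thm-curve}}\label{app-curve}

\begin{proof}
Let $\delta:=\eps/(14\sqrt r)$, $\kappa:=\delta/4$ and $z_i:=\kappa^i/(4r)$. Take $\stheta$ parallel to $\bu_1$ with $b_1=\delta^{-2}$. We first allow ties: for each $i\in[m-1]$, let $N_i-N_{i+1}$ of the offsets equal $z_i$. Together with $x_1=0$, this defines $r$ offsets.

Fix $k\in[m]$ and use $z_1,\dots,z_{k-1}$ as nodes. In Eq.~\eqref{eq-nodes} the factors with $l>i$ are at most $1$, so the product is at most $\prod_{l\ge1}(1-\kappa^l)^{-1}\le(1-2\kappa)^{-1}<3$. Exactly $N_k$ offsets are at most $z_k$. For these, the left side of Eq.~\eqref{eq-near} is at most $\kappa+\dots+\kappa^k<\delta$. So Lemma~\ref{lem-lower} applies with $N=N_k$.

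The vector $g_j=(1-x_j)\prod_{i<k}(1-x_j/z_i)$ lies in $[0,1]$ at these $N_k$ offsets and vanishes at the others. By Eq.~\eqref{eq-shrink}, $R_k\le b_1Q/(b_1+Q)<N_k$.

The conditions $z_i<\frac1{4k}$, \eqref{eq-nodes}, \eqref{eq-near} and $b_1Q/(b_1+Q)<N_k$ all hold strictly, for each of finitely many $k$. They survive a small perturbation that makes the offsets distinct, with one offset from each cluster serving as its node.
\end{proof}

\section{Proof of Theorem~\ref{thm-aligned}}\label{app-aligned}

\begin{proof}
Both ratios lie between $R_k^+/R_{k+1}$ and $R_k/R_\star$. So the lower bound follows from Theorem~\ref{thm-main}. For the upper bound, let
\[
g_j:=\frac{t_j}{t_1}\prod_{i=r-k+2}^r\frac{t_j-t_i}{t_1-t_i}\;.
\]
Then $g_1=1$, the last $k-1$ entries vanish, and the others lie in $[0,1]$. Thus $1\le Q\le r-k+1$, and Eq.~\eqref{eq-shrink} gives $R_k\le Qb_1/(b_1+1)\le(r-k+1)R_\star$.
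\end{proof}

\section{Proof of Theorem~\ref{thm-all}}\label{app-all}

\subsection{A covering lemma}

\begin{lemma}\label{lem-cover}
Let $a_1\le\dots\le a_m$ be real and let $e\ge0$ be an integer. Let $w\in\R^m$ be nonzero, with $w_i=w_j$ whenever $a_i=a_j$, and suppose that $\sum_jw_jP(a_j)=0$ for all polynomials $P$ of degree at most $e$. Then for every $p\in[0,1]^m$ there is $g\in[0,1]^m$ with $g_j\ge p_j$ for all $j$, such that
\[
\sum_jw_jg_j\ge0\qquad\text{and}\qquad\sum_jg_j\le3\sum_jp_j-p_1+(m-e-2)\max_jp_j\;.
\]
\end{lemma}

\begin{proof}
Let $S_j:=\sum_{i>j}w_i$, so that $S_0=S_m=0$. The step function $S(a):=\sum_{i:a_i>a}w_i$ vanishes outside $[a_1,a_m)$. It is not identically zero, because $w$ is nonzero and constant on ties. For $\deg P\le e$,
\[
\int S(a)P'(a)\,da=\sum_iw_i\bigl(P(a_i)-P(a_1)\bigr)=0\;.
\]
If $S$ had fewer than $e$ sign changes, a polynomial $P'$ with one simple root at each of them would make this integral nonzero. The successive values of $S$ form a subsequence of $S_0,\dots,S_m$. So this sequence, with zeros deleted, has at least $e$ sign changes.

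Let $Z:=\{j\in[m]:S_{j-1}S_j>0\}$. Neither $1$ nor $m$ lies in $Z$. The later index of each sign change lies in $\{2,\dots,m-1\}\setminus Z$. Hence $|Z|\le m-e-2$.

For $i\in[m]$, define the integer interval $I_i:=[i^-,i^+]$ by
\[
i^-:=\max\{l\le i:S_{l-1}\ge0\}\;,\qquad i^+:=\min\{l\ge i:S_l\le0\}\;.
\]
If $i^-<j<i$, then $S_{j-1}$ and $S_j$ are both negative. If $i<j<i^+$, both are positive. Therefore $I_i\subseteq\{i^-,i,i^+\}\cup Z$. Set $g_j:=\max\{p_i:j\in I_i\}$. Then $p_j\le g_j\le1$ and
\[
\sum_jg_j\le\sum_ip_i\,\bigl|\{i^-,i,i^+\}\bigr|+|Z|\max_ip_i\;.
\]
Since $1^-=1$, this is at most the claimed bound.

For $\tau\ge0$, the set $\{j:g_j>\tau\}$ is the union of the intervals $I_i$ with $p_i>\tau$. Each maximal run $[l,l']$ of consecutive integers in this set begins at a left endpoint and ends at a right endpoint of such intervals. So the sum of $w_j$ over the run is $S_{l-1}-S_{l'}\ge0$. Integrating over $\tau\in[0,1]$ gives $\sum_jw_jg_j\ge0$.
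\end{proof}

\subsection{Upper bounds}

{\bf Positive penalties}: Let $f$ minimize $L$ over the linear space in Lemma~\ref{lem-reach}(c), and let $w_j:=(f_j-p_j)/(1-p_j)$. Then $\nabla L(f)=2w$. So $w$ is orthogonal to this space, and in particular to $f$. It is constant on ties, by our choice of singular vectors. If $w=0$, then $L(f)=R_\star$ and there is nothing to prove. Otherwise, apply Lemma~\ref{lem-cover} with $m=r$, $a_j=-t_j$ and $e=k-1$. By convexity, $L(g)\ge L(f)+2\langle w,g-f\rangle\ge L(f)$. With Eq.~\eqref{eq-sum}, this gives
\[
R_k^+\le L(f)\le\sum_jg_j\le3R_\star+(r-k-1)\max_jp_j\le(r-k+2)R_\star\;.
\]
The constant vector with entries $\max_jp_j$ is also reachable, so Eq.~\eqref{eq-sum} gives $R_k^+\le rR_\star$. This proves the upper bound in Eq.~\eqref{eq-exact}.

{\bf Shared penalty}: Now let $f$ minimize $L$ over the affine space in Lemma~\ref{lem-reach}(b), and define $w$ as before. Again we may assume $w\ne0$. Put $a_j:=1/t_j$, and prepend one point with
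\[
a_0:=0\;,\qquad w_0:=-\sum_{j=1}^rw_j\;,\qquad p_0:=f_0:=1\;.
\]
On these $r+1$ points, $w$ is orthogonal to the constants and to the polynomials of degree at most $k$ that vanish at $0$. So it is orthogonal to all polynomials of degree at most $k$, and in particular to $f$. Apply Lemma~\ref{lem-cover} with $m=r+1$ and $e=k$, the new point being the first. It gives $g$ with $g_0=1=f_0$, and hence $\sum_{j=1}^rw_j(g_j-f_j)\ge0$. As above,
\[
R_k\le\sum_{j=1}^rg_j\le3(R_\star+1)-1+(r-k-1)-g_0=3R_\star+r-k\;.
\]
This completes the proof of Eq.~\eqref{eq-instancewise}.

Let $\rho:=R_k/R_\star\ge1$. The zero vector is reachable, so $R_k\le\sum_jb_j\le R_\star/(1-\max_jp_j)$, where $j$ ranges over $[r]$. It follows that
\begin{equation}\label{eq-rho}
R_\star\ge\max_jp_j\ge1-1/\rho\;.
\end{equation}
If $\rho>3$, Eqs.~\eqref{eq-instancewise} and \eqref{eq-rho} give $(\rho-3)(1-1/\rho)\le r-k$, that is, $\rho+3/\rho\le r-k+4$. This proves the upper bound in Eq.~\eqref{eq-shared}.

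For $k=1$, use ridge with $\lambda=\min\{t_j/b_j:b_j>0\}$. Its filter satisfies $p_j\le f_j\le1$ for all $j$, with $f_j=p_j$ for some $j$. By Eq.~\eqref{eq-sum}, $R_1\le R_\star+r-1$. Together with Eq.~\eqref{eq-rho}, this gives $(\rho-1)(1-1/\rho)\le r-1$, that is, $\rho+1/\rho\le r+1$. This is the upper bound in Eq.~\eqref{eq-shared-one}.

\subsection{Lower bounds}

{\bf The case $k\ge2$}: Let $N:=r-k+2\ge3$ and let $\alpha>0$ be small. Take $N$ \emph{near} eigenvalues, namely $1$, $t':=1+(N-2)\alpha$, and $N-2$ copies of $1-\alpha$. Their mean is $1$. Take also the $k-2$ \emph{far} eigenvalues $2,3,\dots,k-1$. Put signal-to-noise ratio $\alpha^{-2}$ on the eigenvalue $1$, and no signal elsewhere. There are $k+1$ distinct eigenvalues, so $R_{k+1}=R_\star<1$.

Let $f=hq$ be a $k$-step filter with positive penalties and $L(f)\le N$, where $h=t/D$. Below, the implied constants depend only on $r$. We have $f=O(1)$ at all eigenvalues and $f(1)=1+O(\alpha)$. On $[\frac12,k]$,
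\[
|(\log h)'(t)|=\Bigl|\frac1t-\sum_{i=0}^k\frac1{t+\lambda_i}\Bigr|\le2k\;.
\]
Hence the polynomial $\tilde q:=h(1)q$ is $O(1)$ at all eigenvalues, and $f=\tilde q+O(\alpha)$ at the near ones. Write
\[
\tilde q(t)=A(t)+(t-1)(t-t')U(t)\;,
\]
where $A$ is affine and $U$ has degree $k-2$ and leading coefficient $h(1)\in(0,1)$. Since $A$ agrees with $\tilde q$ at $1$ and $t'$, its slope is $O(1/\alpha)$. So $U=O(1/\alpha)$ at the $k-2$ far eigenvalues. These values and the leading coefficient determine $U$, so $U=O(1/\alpha)$ on $[\frac12,k]$. Therefore $f=A+O(\alpha)$ at the near eigenvalues.

The mean of $A$ over the near eigenvalues is $A(1)=f(1)$. So the mean of $f$ over them is $1+O(\alpha)$, and Cauchy--Schwarz gives $L(f)\ge N-O(\alpha)$. Letting $\alpha\to0$ shows that $\sup R_k^+/R_{k+1}\ge N$. This proves the lower bounds in Eqs.~\eqref{eq-exact} and \eqref{eq-shared} for $k\ge2$.

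{\bf The case $k=1$}: The lower bound in Eq.~\eqref{eq-exact} follows from Theorem~\ref{thm-main}. For Eq.~\eqref{eq-shared-one}, let $\rho>1$ solve $\rho+1/\rho=r+1$. Take one eigenvalue equal to $1$ with signal-to-noise ratio $\rho-1$, and $r-1$ eigenvalues equal to $T>1$ with no signal. Then $R_2=R_\star=1-1/\rho$.

Let $f$ be a $1$-step filter with shared penalty $\lambda$. If $f(1)\le T^{-1/2}$, then $L(f)\ge(\rho-1)(1-T^{-1/2})^2$. Otherwise, Lemma~\ref{lem-form} and Cauchy--Schwarz give
\[
f(T)=\frac{T(T-1)+Tf(1)(1+\lambda)^2}{(T+\lambda)^2}\ge\frac{(T-1)^2+\sqrt T(1+\lambda)^2}{\bigl((T-1)+(1+\lambda)\bigr)^2}\ge\frac1{1+T^{-1/2}}\;,
\]
so that $L(f)\ge1-1/\rho+(r-1)(1+T^{-1/2})^{-2}$. As $T\to\infty$, both bounds tend to $r-1/\rho=\rho-1=\rho R_\star$. This completes the proof of Theorem~\ref{thm-all}. \qed

\section{Proof of Theorem~\ref{thm-signed}}\label{app-signed}

\begin{proof}
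{\bf Upper bound}: Let $\rho:=R_k^\pm/R_\star$. Let $J$ index the $k$ largest $p_j$, and let $\bar p$ be the next largest. By Lemma~\ref{lem-reach}(d), the vector equal to $p_j$ on $J$ and to $0$ elsewhere is reachable. Its risk is $\sum_{j\in J}p_j+\sum_{j\notin J}b_j\le R_\star/(1-\bar p)$, so $\bar p\ge1-1/\rho$. The all-ones vector is reachable too, and has risk $r$. Thus
\[
r\ge\rho R_\star\ge\rho(k+1)\bar p\ge(k+1)(\rho-1)\;.
\]

{\bf Lower bound}: Choose $\stheta$ with $b_1=\dots=b_{k+1}=b$ and all other $b_j$ equal to zero. By Lemma~\ref{lem-reach}(d), $R_{k+1}^\pm=R_\star<k+1$. It remains to show that $\liminf_{b\to\infty}R_k^\pm\ge r-k$.

Take any sequence $b\to\infty$ and $k$-step filters $f=tq/D$ with $L(f)$ bounded. The polynomial $A:=D-tq$ has degree at most $k$, and
\[
A(0)=D(0)\;,\qquad A(t_j)=(1-f_j)D(t_j)\quad\text{for }j\in[r]\;.
\]
Rescale the pair $(A,D)$ so that its coefficient vector has norm one, which preserves these identities. Along a subsequence, $(A,D)\to(\bar A,\bar D)\ne(0,0)$ and $f\to\bar f\in\R^r$. Since $L(f)$ is bounded, $\bar f_j=1$ for $j\le k+1$. So $\bar A$ has $k+1$ roots and is identically zero. Then $\bar D$ is a nonzero polynomial of degree at most $k+1$ with $\bar D(0)=0$, so it vanishes at no more than $k$ of the $t_j$. At all the others $\bar f_j=1$. Hence $\liminf L(f)\ge\|\bar f\|_2^2\ge r-k$ along the subsequence. As the sequence was arbitrary and $R_k^\pm\le r$, the claim follows.
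\end{proof}

\section{Proof of Theorem~\ref{thm-random}}\label{app-random}

We use the following case of \cite[Theorem 4.6.1]{vershynin}. There is an absolute constant $C_0$ such that, for $u\ge0$, with probability at least $1-2e^{-u^2}$, all singular values of an $n\times d$ standard Gaussian matrix lie within $C_0(\sqrt d+u)$ of $\sqrt n$.

\begin{proof}
{\bf The instance}: Set
\[
K:=\frac{100d}{\eps^2}\;,\quad\delta:=K^{-7}\;,\quad\alpha:=\frac\delta{24k^3}\;,\quad\Delta:=\frac{\alpha\delta^2}d\;,\quad\nu:=\frac{\Delta\delta^2}6\;.
\]
Let $\Sigma:={\rm diag}(1-\bar x_1,\dots,1-\bar x_d)$, where $\bar x_1=0$, $\bar x_j=\alpha+(j-2)\Delta$ for $j\in J:=\{2,\dots,d-k+1\}$, and $\bar x_{d-k+1+i}=i^2/(4k^3)$ for $i\in[k-1]$. These numbers are at least $\Delta$ apart, and they satisfy Eqs.~\eqref{eq-check1} and \eqref{eq-check2}. Let $\stheta:=\gamma\delta^{-1}\sqrt{2/n}\;\mathbf e_1$.

Since $\|\Sigma\|=1$, the cited bound gives $\|\hSigma-\Sigma\|\le\nu$ with probability at least $1-\eps$, once $n\ge C_1(d+\log(2/\eps))/\nu^2$ for an absolute constant $C_1$. This threshold is at most $(d/\eps)^C$. Fix such an $\X$. Then $\hSigma\succeq\Id/2$, so $r=d$ and
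\begin{equation}\label{eq-norms}
(1-2\nu)\hSigma\preceq\Sigma\preceq(1+2\nu)\hSigma\;.
\end{equation}

{\bf The sample spectrum}: By Weyl's inequality, the offsets of $\X$ satisfy $|x_j-\bar x_j|\le2\nu/(1-\nu)\le3\nu$. So each difference $x_i-x_j$ is within a factor of $1\pm\delta^2$ of $\bar x_i-\bar x_j$, and the same holds for $x_i=x_i-x_1$. Take $z_i:=x_{d-k+1+i}$ as nodes. They lie in $(0,\frac1{4k}]$. The product in Eq.~\eqref{eq-nodes} is at most $2\bigl(\frac{1+\delta^2}{1-\delta^2}\bigr)^k\le3$. For $j\in J$, the left side of Eq.~\eqref{eq-near} is at most $\frac\delta2\cdot\frac{1+\delta^2}{1-\delta^2}\le\delta$, and $0\le x_j/x_2-1\le2\delta^2$.

We have $\|(\hSigma-\Id)\mathbf e_1\|_2\le\nu$, and all eigenvalues of $\hSigma$ but the first are at most $1-\Delta/2$. Hence $\sum_{j\ge2}\langle\mathbf e_1,\bu_j\rangle^2\le(2\nu/\Delta)^2=\delta^4/9$. Since $b_j=2\delta^{-2}(t_j/n)\langle\mathbf e_1,\bu_j\rangle^2$, this gives
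\begin{equation}\label{eq-leak}
\delta^{-2}\le b_1\le4\delta^{-2}\;,\qquad\sum_{j\ge2}b_j\le\delta^2\;.
\end{equation}

{\bf $(k+1)$-step SD}: The vector in Eq.~\eqref{eq-g} has $g_1=1$ and $|g_j|\le2\delta^2$ for $j\ge2$. By Lemma~\ref{lem-reach}(a), there is a $(k+1)$-step filter with a shared penalty, depending only on the $t_j$ and $\delta$, such that $|f_1-1|\le\delta^2$ and $|f_j|\le3\delta^2$ for $j\ge2$. By Eq.~\eqref{eq-leak},
\[
L(f)\le4\delta^2+(1+\delta^2)^2+\delta^2(1+3\delta^2)^2+9d\delta^4\le1+10\delta^2\;.
\]
Eq.~\eqref{eq-rand-up} now follows from Eq.~\eqref{eq-norms}.

{\bf $k$-step SD}: Given $\X$, the $\zeta_j$ are independent standard Gaussians. Let $\mathcal E$ be the event that $|\zeta_j|\le K$ and $|y_j|\ge1/K$ for all $j$. Chebyshev's inequality and the bound $1/2$ on the Gaussian density give $\Pr(\mathcal E^c)\le2d/K$. Let $W(f)$ denote the right side of Eq.~\eqref{eq-pathwise}. We claim that on $\mathcal E$, every $k$-step filter with positive penalties satisfies
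\begin{equation}\label{eq-claim}
W(f)\ge\sum_{j\in J}\bigl(\zeta_j^2-64/K^2\bigr)\;.
\end{equation}
This is clear if $W(f)\ge K^4$, since $\sum_j\zeta_j^2\le dK^2$. Otherwise $|f_jy_j-\mu_j|\le K^2$ for all $j$. For $j\ge2$ we have $|\mu_j|\le1$, so $|f_j|\le2K^3$ and $|y_j|\le2K$. For $j=1$ we have $|y_1|\ge1/(2\delta)$ and $|(f_1-1)y_1|\le2K^2$, so $|f_1-1|\le4K^2\delta$. After scaling to $t_1=1$, Lemma~\ref{lem-rigid} applies with $F\le2K^3$. It gives $|f_j-1|\le16K^3\delta$ for $j\in J$. For these $j$,
\[
(f_jy_j-\mu_j)^2=\bigl(\zeta_j+(f_j-1)y_j\bigr)^2\ge\zeta_j^2-2K\cdot32K^4\delta=\zeta_j^2-64/K^2\;,
\]
which proves Eq.~\eqref{eq-claim}.

By Cauchy--Schwarz, $\E[\zeta_j^2\mathbf1_{\mathcal E^c}]\le\sqrt{6d/K}\le\eps/4$. The infimum of $W$ over the hyperparameters is measurable, since $W$ is continuous in them, and it is nonnegative. Therefore
\[
\E_{\Noise}\bigl[\inf_fW(f)\bigr]\ge(d-k)\bigl(1-\eps/4-64/K^2\bigr)\ge(1-\eps/2)(d-k)\;.
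\]
Together with Eq.~\eqref{eq-norms}, this proves Eq.~\eqref{eq-rand-low}.
\end{proof}

\end{document}
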